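\documentclass{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate,url}

\newcommand{\T}{\mathcal T}
\newcommand{\Win}{\mathcal C}
\newcommand{\set}[1]{\left\{ #1 \right\}}
\newcommand{\tuple}[1]{\left\langle #1 \right\rangle}

\title{Decentralization in Open Quorum Systems, Revisited}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subtitle{A Counterexample for Ripple-Type Networks and a One-Rule Hardness Proof for Stellar}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Bracciali, Grossi and de Haan state two limitative results on consensus over trust networks. The first says that, under a uniform quota $q\in[0.75,0.8]$, safety forces some node to be trusted by all honest nodes. We show that this is false, and prove an asymptotically optimal replacement: for $q\in[0.75,1)$ and trust sets of minimum size $t$, safety forces some node to be trusted by more than a fraction $2(1-q)-1/t$ of the honest nodes. The second says that, with explicitly listed slices, quorum intersection is coNP-complete, even when one slice is added to a network that has the property. We prove this at full strength by a simpler reduction, in which the only nodes are literals and a single rule defines all slices.
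\end{abstract}

\begin{keywords}
Decentralisation, Quorum intersection, Trust networks, coNP-completeness, Ripple, Stellar
\end{keywords}

\section{Introduction}

A public ledger is meant to work without a party on which everyone depends. Ripple \cite{ripple} and Stellar \cite{stellar} pursue this aim by letting each participant name the peers it listens to. These local choices must still fit together, or two honest participants may accept conflicting transactions.

\subsubsection{Context: the price of safety}
Bracciali, Grossi and de Haan \cite{BGH} describe two costs of ruling out such conflicts. For quota-based networks like Ripple's, their Theorem~1 asserts that some node must be trusted by all honest nodes. For general networks like Stellar's, their Theorems~3 and~4 assert that the relevant condition, quorum intersection, is coNP-complete to check and to maintain.\footnote{All our statements about \cite{BGH}, including theorem numbers, refer to the arXiv version of November 2019.}

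\subsubsection{Research question}
We return to these results and ask:
\begin{center}
{\em What is the simplest reason for each limit to decentralisation?}
\end{center}
For the first result no proof can be given, because the statement is false. For the second, a few lines suffice.

\subsubsection{Related work}
Chase and MacBrough \cite{CM} determine how much two trust sets must overlap to exclude conflicting validations. Our Lemma~\ref{lem:safe} is their criterion, stated for a fixed set of Byzantine nodes. The averaging step in our Theorem~\ref{th:popular} is the one used to bound the load of quorum systems \cite{NW,MRW}. We know of no earlier report that Theorem~1 of \cite{BGH} fails.

We know three earlier hardness proofs for quorum intersection. Lachowski \cite{Lach} gave the first, and simplest, by reduction from Set Splitting. The proofs in \cite{BGH} and by Gaul, Khoffi, Liesen and St\"uber \cite{Gaul} start from 3SAT. Our proof borrows three ideas: quora that must meet every set of a family \cite{Lach}, a cycle through the variables \cite{Gaul}, and the folklore step from SAT to not-all-equal SAT, which adds one fresh variable to every clause. What is new is that each step of the cycle also checks one clause. This removes all the gadgets that the earlier proofs need.

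\subsubsection{Paper contribution and outline}
We provide:
\begin{itemize}
\item a counterexample to Theorem~1 of \cite{BGH} for every quota in $[0.75,1]$, which stays safe under every tolerated placement of Byzantine nodes (Theorem~\ref{th:counter}), and a corrected statement with optimal leading constants for quotas in $[0.75,1)$ (Theorem~\ref{th:popular});
\item a simpler proof of Theorems~3 and~4 of \cite{BGH}, at full strength and from one construction, assuming only that SAT is NP-complete (Theorems~\ref{th:qi} and~\ref{th:slice});
\item a proof that limit influence exists in all safe networks with a uniform quota, a conclusion which \cite{BGH} draws for Ripple from its Theorem~1 (Theorem~\ref{th:infl}).
\end{itemize}
Section~\ref{sec:prelim} recalls the model, Section~\ref{sec:main} treats centralisation and intractability, and Section~\ref{sec:infl} treats influence. The counterexample and the hardness results are proved where they are stated. The other proofs are in the Appendix.

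\section{Preliminaries}\label{sec:prelim}

We work in the model of \cite{BGH}.

\subsection{Byzantine Trust Networks}

\begin{definition}
A {\em Byzantine trust network} (BTN) $\T=\tuple{N,H,T_i,\Win_i}$ has a finite set $N$ of nodes and a non-empty set $H\subseteq N$ of honest nodes. The nodes in $B=N\setminus H$ are {\em Byzantine}. Each $i\in H$ has a non-empty {\em trust set} $T_i\subseteq N$ and a family $\Win_i$ of subsets of $T_i$, its {\em winning coalitions} or {\em slices}.
\end{definition}

\begin{definition}
A BTN is a {\em uniform quota BTN} (uniform QBTN) with quota $q\in(0.5,1]$ if $\Win_i=\set{C\subseteq T_i : |C|\ge q|T_i|}$ for all $i\in H$.
\end{definition}
We write $b=1-q$ and $f_i=\lfloor b|T_i|\rfloor$. A subset of $T_i$ is thus winning exactly when it omits at most $f_i$ members of $T_i$. Ripple uses $q=0.8$.

\subsection{Opinions and Safety}

In an {\em opinion profile}, each honest node shows one opinion from $\set{0,1}$ to everybody, while a Byzantine node may show different opinions to different honest nodes. An honest node $i$ {\em validates} $x$ if the members of $T_i$ that show it $x$ form a winning coalition.

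\begin{definition}
A BTN is {\em safe} if there is no profile in which an honest node validates $0$ and an honest node validates $1$.
\end{definition}

Here $B$ is fixed. The overlap estimates in \cite{BGH,CM} place the Byzantine nodes in the worst way, so we also treat that stronger reading.

\begin{definition}
Take a uniform QBTN with $H=N$. A set $B\subsetneq N$ is {\em tolerated} if $|T_i\cap B|\le f_i$ for all $i\notin B$. The network is {\em robustly safe} if it is safe whenever the nodes of a tolerated set are declared Byzantine.
\end{definition}
The empty set is tolerated, so robust safety implies safety. Both notions concern a single round of validation. Safety of the full Ripple protocol is more demanding \cite{CM,ACM}.

\section{(De)centralisation and (In)tractability Revisited}\label{sec:main}

\subsection{Safety Does Not Imply a Commonly Trusted Node}

Theorem~1 of \cite{BGH} claims that every safe uniform QBTN with $q\in[0.75,0.8]$ has $\bigcap_{i\in H}T_i\neq\emptyset$. Safety, however, constrains trust sets only two at a time.

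\begin{lemma}[cf.\ \cite{CM}]\label{lem:safe}
A uniform QBTN is safe if and only if, for all distinct $i,j\in H$,
\[ |T_i\cap T_j\cap H|>f_i+f_j. \]
\end{lemma}

\begin{theorem}\label{th:counter}
Let $q\in[0.75,1]$, $m\ge6$ and $k\ge1$. Arrange $m$ blocks of $k$ nodes in a cycle, and let each node trust all nodes outside the block that follows its own. With quota $q$ this network is robustly safe. If every block contains an honest node, and in particular if $B=\emptyset$, no node is trusted by all honest nodes.
\end{theorem}
\begin{proof}
All trust sets have size $(m-1)k$, so all $f_i$ have the same value $f\le(m-1)k/4$. Since $m>5$, any two trust sets share at least
\[ (m-2)k>\tfrac34(m-1)k\ge3f \]
nodes. Under a tolerated $B$, more than $2f$ of the nodes shared by two honest nodes' trust sets are therefore honest, and Lemma~\ref{lem:safe} gives safety. No node is trusted by the honest members of the block preceding its own. \qed
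\end{proof}

\begin{example}
Take $q=0.8$, $m=6$ and $k=5$, with one Byzantine node in each block. Every trust set has $25$ members, of which exactly $20\%$ are Byzantine. Two trust sets share at least $16$ honest nodes, and safety needs only $11$. Every honest node trusts itself, and no node is trusted by all honest nodes.
\end{example}

The argument in \cite{BGH} breaks at its Lemma~3, which infers a common node from the inequalities $|T_i\cap T_j|>(|T_i|+|T_j|)/4$. The networks of Theorem~\ref{th:counter} satisfy all these inequalities. Raising the threshold does not help: the relative overlap $(m-2)/(m-1)$ exceeds any fixed percentage below $100\%$ once $m$ is large.

What safety does force is a node trusted by many.

\begin{theorem}\label{th:popular}
Consider uniform QBTNs with quota $q\in[0.75,1)$. Let $t=\min_{i\in H}|T_i|$ and $f=\lfloor bt\rfloor$.
\begin{enumerate}[1)]
\item In a safe network, some node is trusted by at least a fraction $(2f+1)/t>2b-1/t$ of the honest nodes.
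\item In a robustly safe network, some node is trusted by at least a fraction $(3f+1)/t>3b-2/t$ of all nodes.
\item The constants $2b$ and $3b$ are optimal. For every $\varepsilon>0$ there are safe (respectively, robustly safe) networks with $H=N$ and $t$ arbitrarily large, in which every node is trusted by less than a fraction $2b+\varepsilon$ (respectively, $3b+\varepsilon$) of the nodes.
\end{enumerate}
\end{theorem}
At Ripple's quota and for large trust sets, the figure of $100\%$ claimed in \cite{BGH} thus becomes $40\%$, or $60\%$ under robust safety.

\subsection{The Intractability of Quorum Intersection}

As in \cite{BGH}, a network is now a pair $\tuple{N,\Win}$ that lists explicitly the slices $\Win(i)$ of every node $i$. A {\em quorum} is a non-empty set of nodes that includes a slice of each of its members. The network has {\em quorum intersection} (QI) if no two quora are disjoint.

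\medskip\noindent\textsc{Quorum-Intersection}
\begin{quote}
\textbf{Input:} A network $\T=\tuple{N,\Win}$.\\
\textbf{Question:} Does $\T$ have QI?
\end{quote}

Let $\varphi$ be a CNF formula, with clauses viewed as sets of literals. By repeating clauses and declaring unused variables, we may assume that $\varphi$ has clauses $c_1,\dots,c_n$ and variables $x_1,\dots,x_n$, and that the variable $z=x_n$ occurs in no clause. Put $P_i=\set{x_i,\neg x_i}$ and $P_{n+1}=P_1$. The nodes of the network $\T_\varphi$ are the $2n$ literals, and the slices of $\ell\in P_i$ are
\begin{equation}\label{eq:rule}
\Win(\ell)=\big\{\set{\ell,u,v} : u\in P_{i+1},\ v\in c_i\cup\set{z}\big\}.
\end{equation}

\begin{lemma}\label{lem:quora}
The quora of $\T_\varphi$ are the sets of nodes that meet every $P_i$ and every $c_i\cup\set z$.
\end{lemma}
\begin{proof}
By \eqref{eq:rule}, a non-empty set is a quorum exactly when, for each $P_i$ that it meets, it also meets $P_{i+1}$ and $c_i\cup\set z$. A non-empty set meets some $P_i$, and from there this requirement travels round the whole cycle. \qed
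\end{proof}

\begin{theorem}\label{th:qi}
\textsc{Quorum-Intersection} is coNP-complete.
\end{theorem}
\begin{proof}
Two disjoint quora can be verified in polynomial time, so the problem is in coNP. The network $\T_\varphi$ can be built in polynomial time. It remains to show that it has two disjoint quora if and only if $\varphi$ is satisfiable.

If $\varphi$ is satisfiable, take a satisfying assignment with $z$ false. By Lemma~\ref{lem:quora}, the true literals and the false literals form two disjoint quora.

Conversely, two disjoint quora both meet every $P_i$, so each contains exactly one literal of every variable. One of them omits $z$, and so meets every $c_i$. Making its literals true satisfies $\varphi$. \qed
\end{proof}

Every node of $\T_\varphi$ belongs to all its slices, as Stellar requires. If $\varphi$ is in 3CNF, each node has at most eight slices, each of size at most three.

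Table~\ref{tab} compares the known reductions. In each earlier one, the proof must follow a quorum through several kinds of nodes. Here a quorum is already a set of literals, and Lemma~\ref{lem:quora} describes all quora. The comparison concerns Theorem~\ref{th:qi} itself: \cite{Lach} and \cite{Gaul} also obtain hardness for special classes of networks, which we do not address.

\begin{table}[t]
\centering
\caption{Hardness proofs for QI. Slice rules of the same form are counted once.}\label{tab}
\begin{tabular}{l@{\quad}l@{\quad}l@{\quad}c}
\toprule
Proof & From & Kinds of nodes & Rules\\
\midrule
\cite{BGH} & 3SAT & literals, variables, clauses, two hubs & 5\\
\cite{Gaul} & 3SAT & literals, variables, clauses, occurrences, hub & 5\\
\cite{Lach} & Set Splitting & elements, element--set pairs & 2\\
Here & SAT & literals & 1\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The Intractability of Adding One Slice}

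The same network settles the second problem of \cite{BGH}.

\medskip\noindent\textsc{Slice-Addition-Quorum-Intersection}
\begin{quote}
\textbf{Input:} A network $\T'$ that has QI, and a network $\T$ obtained by giving one node of $\T'$ one more slice.\\
\textbf{Question:} Does $\T$ have QI?
\end{quote}

\begin{theorem}\label{th:slice}
\textsc{Slice-Addition-Quorum-Intersection} is coNP-complete.
\end{theorem}
\begin{proof}
Membership follows from Theorem~\ref{th:qi}. For hardness, add to a given CNF formula a unit clause on a fresh variable, which does not affect satisfiability. Pad and number the result $\varphi$ as before, so that this clause is $c_n=\set{x_1}$. In $\T=\T_\varphi$ the slices of $z$ are then
\[ \set{z,x_1},\qquad\set{z,x_1,\neg x_1},\qquad\set{z,\neg x_1}. \]
Delete the last one to obtain $\T'$. A quorum of $\T'$ is a quorum of $\T$, so it contains $x_1$ or $z$ by Lemma~\ref{lem:quora}. Both remaining slices of $z$ contain $x_1$. Hence every quorum of $\T'$ contains $x_1$, and $\T'$ has QI. As shown above, $\T$ has QI if and only if $\varphi$ is unsatisfiable. \qed
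\end{proof}

\section{Influence without a Commonly Trusted Node}\label{sec:infl}

The analysis of influence in \cite[Theorem~5]{BGH} assumes a commonly trusted node, and is applied to safe Ripple networks through the theorem refuted above. A pairwise assumption can take its place.

The {\em influence matrix} $I$ of a BTN is a stochastic $N\times N$ matrix. For honest $i$, the entry $I_{ij}$ is the normalised Penrose-Banzhaf index of $j$ in the simple game $\tuple{T_i,\Win_i}$, and is $0$ if $j\notin T_i$. For Byzantine $i$ we have $I_{ii}=1$. In a uniform QBTN, symmetry gives $I_{ij}=1/|T_i|$ for all $i\in H$ and $j\in T_i$. The matrix is {\em regular} if $I^\infty=\lim_{s\to\infty}I^s$ exists, and {\em fully regular} if moreover all rows of $I^\infty$ are equal. Draw an edge $i\to j$ when $I_{ij}>0$, and let $K$ be the set of honest nodes with no path to a Byzantine node.

\begin{theorem}\label{th:infl}
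Suppose that for all $i,j\in H$ some node $k$ has $I_{ik}>0$ and $I_{jk}>0$, as is the case in every safe uniform QBTN. Then:
\begin{enumerate}[1)]
\item $I$ is regular;
\item $I$ is fully regular if and only if $B=\emptyset$, or $|B|=1$ and $K=\emptyset$;
\item $I^\infty_{jk}=0$ for all $j,k\in H$ if and only if $K=\emptyset$.
\end{enumerate}
\end{theorem}
In \cite{BGH}, full regularity is asserted whenever there is a commonly trusted node and $|B|\le1$. The extra condition in 2) is needed: for $N=\set{1,2}$ and $H=T_1=\set1$, with any quota, $I$ is the identity matrix.

\section{Conclusions}

The two limitative results of \cite{BGH} fare differently. The computational one holds in full, and follows from the single rule \eqref{eq:rule}. The structural one is false: in this model a safe quota network need not have a commonly trusted node, although it must have a widely trusted one. Our bounds concern one round of validation. They leave open how far trust can be spread when a complete protocol must be both safe and live.

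\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:main}}

\subsubsection{Lemma~\ref{lem:safe}}
\begin{proof}
For $i,j\in H$ write $S=T_i\cap T_j\cap H$.

\fbox{If} Suppose that $i$ validates $1$ and $j$ validates $0$. Then $i\ne j$, because $q>0.5$. At most $f_i$ members of $S$ hold $0$, and at most $f_j$ hold $1$. So $|S|\le f_i+f_j$.

\fbox{Only if} Suppose that $i\ne j$ and $|S|\le f_i+f_j$. Split $S$ into $S_0$ and $S_1$ with $|S_0|\le f_i$ and $|S_1|\le f_j$, and let the members of $S_x$ hold $x$. Every other honest node lies in at most one of $T_i$ and $T_j$. Let it hold $1$ if it lies in $T_i$, and $0$ otherwise. Let the Byzantine nodes show $1$ to $i$ and $0$ to all other honest nodes. Then $i$ sees $0$ only from $S_0$, and $j$ sees $1$ only from $S_1$. So $i$ validates $1$ and $j$ validates $0$. \qed
\end{proof}

\subsubsection{Theorem~\ref{th:popular}}
\begin{proof}
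Fix $i\in H$ with $|T_i|=t$. Note that $f_j\ge f$ for all $j\in H$, and that $t\ge3f+1$ because $b\le1/4$. The strict inequalities in 1) and 2) follow from $f>bt-1$.

\fbox{1} Every $j\in H$ has $|T_i\cap T_j|\ge2f+1$. This is Lemma~\ref{lem:safe} for $j\ne i$, and follows from $t\ge 3f+1$ for $j=i$. Hence
\[ \sum_{v\in T_i}\big|\set{j\in H: v\in T_j}\big|=\sum_{j\in H}|T_i\cap T_j|\ge(2f+1)|H|, \]
and one of the $t$ terms on the left is at least $(2f+1)|H|/t$.

\fbox{2} By the same count, it suffices to show that $|T_i\cap T_j|\ge3f+1$ for all $j\ne i$. We already have $|T_i\cap T_j|\ge2f+1$. So we can choose a set $B$ of $f$ nodes in $(T_i\cap T_j)\setminus\set{i,j}$: this is trivial if $f=0$, and otherwise $2f-1\ge f$. Any set of $f$ nodes is tolerated. Applying Lemma~\ref{lem:safe} with $B$ Byzantine gives $|T_i\cap T_j|-f\ge2f+1$.

\fbox{3} Let $\kappa\in\set{2,3}$. Put $a=\lfloor\kappa b(m-1)\rfloor+2$, with $m$ large enough that $a\le m$. This is possible because $\kappa b\le3/4$. The nodes are the pairs $(r,A)$ with $r\in A\subseteq\set{1,\dots,m}$ and $|A|=a$. Node $(r,A)$ trusts node $(r',A')$ if and only if $r\in A'$.

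Every trust set has size $t=a\binom{m-1}{a-1}$, and any two trust sets share at least
\[ a\binom{m-2}{a-2}=\frac{a-1}{m-1}\,t>\kappa bt\ge\kappa f \]
nodes. For $\kappa=2$, Lemma~\ref{lem:safe} gives safety. For $\kappa=3$, a tolerated set leaves more than $2f$ honest nodes in the intersection of any two honest nodes' trust sets, so the lemma gives robust safety.

Each of $1,\dots,m$ is the first coordinate of equally many nodes. Hence every node $(r',A')$ is trusted by exactly a fraction $a/m$ of the nodes. As $m\to\infty$, we have $a/m\to\kappa b$ and $t\ge a\to\infty$. \qed
\end{proof}

\subsection{Proofs of Section~\ref{sec:infl}}

\subsubsection{Theorem~\ref{th:infl}}
\begin{proof}
In a safe uniform QBTN any two trust sets meet, by Lemma~\ref{lem:safe}, so the hypothesis holds there.

A {\em closed class} is a strongly connected component that no edge leaves. We use the following standard facts on finite stochastic matrices \cite[Ch.~XIII]{Gant}. The powers of $I$ converge if every closed class is aperiodic. In that case the rows of the limit are equal exactly when there is only one closed class. Moreover, $I^\infty_{kk}>0$ if $k$ lies in a closed class, and column $k$ of $I^\infty$ is zero otherwise.

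Each Byzantine node is an aperiodic closed class. Every other closed class lies in $K$. No edge leaves $K$, so such a class exists exactly when $K\ne\emptyset$.

Nodes in different closed classes have no common successor. Neither do nodes in different cyclic subclasses of a periodic closed class. By the hypothesis, $K$ therefore contains at most one closed class, and this class is aperiodic. Claims 1) and 3) follow. The number of closed classes is $|B|$ if $K=\emptyset$, and $|B|+1$ otherwise. Since $K=H\neq\emptyset$ when $B=\emptyset$, claim 2) follows too. \qed
\end{proof}

\end{document}
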